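\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}

\begin{document}
\title{A Short Proof of Regret Bounds for Online Kernel Selection under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Online Kernel Selection under Bandit Feedback}
\institute{}
\maketitle

\begin{abstract}
Li and Liao showed that a learner who evaluates one of $K$ kernel hypotheses
per round can achieve expected regret
$O(U^{\frac23}K^{-\frac13}\bar L_T^{\frac23})$ for smooth losses and
$O(U\sqrt{KT}\ln^{\frac23}T)$ for Lipschitz losses.
Here $U$ bounds the norm of the comparator, and $\bar L_T$ is the sum of the
optimal cumulative losses of the $K$ kernels.
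They used two algorithms with separate analyses.
We obtain both bounds from one simpler algorithm and an elementary proof of
about a page.
The algorithm is Exp3-IX on top of online gradient descent.
If a kernel is drawn with probability $p$, its gradient is divided by
$p+\gamma$ and its loss by $p+2\gamma$.
The gap between the two weights pays for the second-order term of gradient
descent in every round.
The proof also sharpens the bounds: $\bar L_T^{2/3}$ becomes $\bar L_T^{1/2}$,
and $\ln^{2/3}T$ becomes $\sqrt{\ln\min\{K,T\}}$.
\end{abstract}

\section{Introduction}

The performance of an online kernel learner depends on its kernel, and a good
kernel cannot be identified before the data arrive.
In online kernel selection the learner is given $K$ candidate kernels.
It keeps one hypothesis in each reproducing kernel Hilbert space (RKHS), and it
competes over $T$ rounds with the best hypothesis in any of these spaces.
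Under bandit feedback it evaluates only one of its $K$ hypotheses per round.

The OKS algorithm of Yang et al.~\cite{Yang2012} draws a kernel by exponential
weights and trains the drawn hypothesis by importance-weighted gradient descent.
Li and Liao~\cite{Li2022} observed that its guarantee for online prediction is
of order $K^{\frac13}T^{\frac23}$, and asked whether some algorithm does better
under bandit feedback.
Their main result is a positive answer in two parts.
For smooth losses, an adaptive tuning of OKS, called OKS++, gives a
data-dependent bound.
For Lipschitz losses, a second algorithm, IOKS, gives a bound of order
$\sqrt{KT}\ln^{\frac23}T$.

The difficulty is that a rarely drawn kernel receives gradient estimates of
large variance.
Three remedies are known:
(i) evaluating a second hypothesis, as in \cite{Li2024}, which leaves the bandit
setting;
(ii) increasing the learning rates of the selection rule, as in
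CORRAL~\cite{Agarwal2017} and IOKS;
(iii) subtracting a specially designed bias from the loss estimates
\cite{Foster2020,Luo2022}.
Cao et al.~\cite{Cao2026} recently met the same difficulty in online sparse
linear regression, and obtained regret $O(\sqrt{NT}\ln T)$ for $N$ linear models.
Is a customized selection rule needed at all?

We show that it is not.
The standard Exp3-IX rule \cite{Kocak2014,Neu2015} suffices, provided that
gradient descent also uses implicit exploration, with half the parameter.
This gives one theorem for self-bounded losses.
Smooth losses are self-bounded, and Lipschitz losses become so after a shift.
Table~\ref{tab:results} lists the resulting bounds.

\begin{table}[t]
\centering
\caption{Leading terms of the expected regret under bandit feedback.
The notation is defined in Section~\ref{sec:setting}.}
\label{tab:results}
\setlength{\tabcolsep}{2mm}
\begin{tabular}{l|l|l}
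\toprule
Loss function & Li and Liao \cite{Li2022} & This paper\\
\midrule
Smooth, $\nu\in\{1,2\}$
 & $O\big(U^{\frac23}C^{\frac13}K^{-\frac13}\bar L_T^{\frac23}\big)$
 & $O\big(\sqrt{(U^2C+\ell_{\max}\ln K)\bar L_T}\big)$\\[1mm]
Lipschitz
 & $O\big(UG_1\sqrt{KT}\ln^{\frac23}T\big)$
 & $O\big(UG_1\sqrt{KT\ln\min\{K,T\}}\big)$\\
\bottomrule
\end{tabular}
\end{table}

The statement we reprove is that the bounds of \cite{Li2022} are attainable,
under the same assumptions and feedback.
The simplification comes from changing the algorithm, so we give no upper bounds
for OKS++ or IOKS themselves.
For IOKS some change is unavoidable if the bound is to hold uniformly in $K$
(Proposition~\ref{prop:ioks}).

\section{Problem Setting}
\label{sec:setting}

As in \cite{Li2022}, the examples $\{(\x_t,y_t)\}_{t\in[T]}$ are arbitrary but
do not depend on the learner's random draws.
The kernels $\kappa_1,\ldots,\kappa_K$ satisfy $\kappa_i(\x,\x)\le1$.
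We take $K\ge2$, since a single kernel can be listed twice.
Let $\mathcal H_i$ be the RKHS of $\kappa_i$, let
$\mathbb H_i=\{f\in\mathcal H_i:\|f\|_{\mathcal H_i}\le U\}$, and let $\Pi_i$
be the projection onto $\mathbb H_i$.
The loss $\ell(a,y)$ is convex in $a$, with (sub)derivative $\ell'(a,y)$.
Thus $f\mapsto\ell(f(\x),y)$ has the (sub)gradient
$\ell'(f(\x),y)\kappa_i(\x,\cdot)$ in $\mathcal H_i$.
We write
$$
 L_T(f)=\sum_{t=1}^T\ell(f(\x_t),y_t),\qquad
 f_i^\ast\in\mathop{\arg\min}_{f\in\mathbb H_i}L_T(f),\qquad
 \bar L_T=\sum_{j=1}^KL_T(f_j^\ast),
$$
and let $\ell_{\max}>0$ bound the one-round loss of every hypothesis in
$\bigcup_i\mathbb H_i$.

\subsection{Online Kernel Selection under Bandit Feedback}

In round $t$ the learner holds hypotheses $f_{t,i}\in\mathbb H_i$, $i\in[K]$.
It draws an index $I_t$ from a distribution $\mathbf p_t$, predicts
$f_{t,I_t}(\x_t)$, and receives $y_t$.
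It does not evaluate the other $K-1$ hypotheses.
Its expected regret against $f$ is
$$
 \Reg(f)=\E\left[\sum_{t=1}^T\ell(f_{t,I_t}(\x_t),y_t)\right]-L_T(f).
$$
Li and Liao consider two classes of losses.

\begin{assumption}[Smoothness condition]
\label{ass:smooth}
There are $C_0>0$ and $\nu\in\{1,2\}$ with
$|\ell'(a,y)|^\nu\le C_0\,\ell(a,y)$.
If $\nu=1$, then also $|\ell'(f(\x_t),y_t)|\le G$ for all $t$ and all
$f\in\bigcup_i\mathbb H_i$.
We put $C=GC_0$ if $\nu=1$, and $C=C_0$ if $\nu=2$.
\end{assumption}

\begin{assumption}[Lipschitz condition]
\label{ass:lip}
There is $G_1>0$ with $\|\nabla_f\ell(f(\x),y)\|_{\mathcal H_i}\le G_1$ for all
$i\in[K]$ and $f\in\mathbb H_i$.
\end{assumption}

\subsection{The Regret Bounds of Li and Liao}

The following theorem collects the guarantees of Theorems~2 and~3 in
\cite{Li2022}.

\begin{theorem}[\cite{Li2022}]
\label{thm:source}
The following bounds are attainable under bandit feedback.
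\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:smooth}, without knowledge of $\bar L_T$,
and for all $i\in[K]$,
$$
 \Reg(f_i^\ast)=O\left(U^{\frac23}C^{\frac13}K^{-\frac13}\bar L_T^{\frac23}
 +U^{\frac23}C^{\frac13}K^{\frac16}\bar L_T^{\frac16}
 L_T^{\frac12}(f_i^\ast)\right).
$$
\item[(ii)] Under Assumption~\ref{ass:lip}, for $T\ge40$ and all
$f\in\bigcup_i\mathbb H_i$,
$$
 \Reg(f)=O\left(UG_1\sqrt{KT}\ln^{\frac23}T
 +\frac{\ell_{\max}^3K^{\frac{11}{4}}}{U^2G_1^2\ln T}\right).
$$
\end{enumerate}
\end{theorem}

Part (i) omits terms of lower order in $\bar L_T$.
Among those discarded in \cite{Li2022} are $\sqrt{\ell_{\max}\bar L_T\ln K}$
and $KU^2C$.
Some remainder is necessary, because the first prediction can incur a loss even
when $\bar L_T=0$.
Our bounds display all such terms.

\section{Regret Bounds for Smooth Loss Functions}

We allow the algorithm to work with shifted losses
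$\ell_t(f)=\ell(f(\x_t),y_t)+b_t$, where the offset $b_t$ depends only on $y_t$.
An offset changes neither the gradients nor the regret.
For smooth losses we will take $b_t=0$.

\begin{definition}
Let $B,C>0$.
The losses $\ell_t$ are \emph{$(B,C)$-self-bounded} if, for all $t\in[T]$,
$i\in[K]$ and $f\in\mathbb H_i$,
$$
 0\le\ell_t(f)\le B\qquad\text{and}\qquad
 \|\nabla\ell_t(f)\|_{\mathcal H_i}^2\le C\,\ell_t(f).
$$
\end{definition}

\subsection{Algorithm}

Algorithm~\ref{alg:main}, which we call OKS-IX, keeps the two levels of OKS.
The outer level draws a kernel by Exp3-IX, and the inner level takes a projected
gradient step.
All rates are determined by one number $s_t$, which accumulates the cost of
implicit exploration.
The algorithm knows neither $T$ nor $\bar L_T$.
A round requires one hypothesis evaluation, one gradient step and $O(K)$ further
operations.

\begin{algorithm}[t]
\caption{OKS-IX}
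\label{alg:main}
\begin{algorithmic}[1]
\Require $\kappa_1,\ldots,\kappa_K$, $U$, $B$, $C$
\State Set $M=\max\{2U^2C,\,B\ln K\}$, $s_1=B/2$, and $f_{1,i}=0$, $Z_{0,i}=0$
       for all $i$
\For{$t=1,2,\ldots$}
  \State Set $\gamma_t=M/s_t$ and $\eta_t=(\ln K)/s_t$
  \State Draw $I_t\sim\mathbf p_t$, where $p_{t,i}\propto\exp(-\eta_tZ_{t-1,i})$
  \State Predict $f_{t,I_t}(\x_t)$ and receive $y_t$
  \State Set $c_t=\ell_t(f_{t,I_t})$ and $z_t=c_t/(p_{t,I_t}+2\gamma_t)$
  \State Set $Z_{t,i}=Z_{t-1,i}+z_t\mathbb I_{I_t=i}$ for all $i$, and
         $s_{t+1}=s_t+\gamma_tz_t$
  \State Set $f_{t+1,I_t}=\Pi_{I_t}\Big(f_{t,I_t}-\dfrac{\gamma_t}{C}\cdot
         \dfrac{\nabla\ell_t(f_{t,I_t})}{p_{t,I_t}+\gamma_t}\Big)$, and
         $f_{t+1,i}=f_{t,i}$ for $i\ne I_t$
\EndFor
\end{algorithmic}
\end{algorithm}

The denominators in lines 6 and 8 differ because, for all $p\ge0$ and $\gamma>0$,
\begin{equation}
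\label{eq:key}
 \frac1{p+\gamma}-\frac1{p+2\gamma}
 =\frac{\gamma}{(p+\gamma)(p+2\gamma)}
 \ge\frac{\gamma}{2(p+\gamma)^2}.
\end{equation}
Multiplied by $c_t$, the right side bounds the second-order term of the gradient
step.
The left side becomes the amount by which the outer level charges the drawn
kernel less than the inner level does.
The variance of the gradient estimate is thus paid for in the round in which it
arises, however small $p$ is.

\subsection{Regret Bound}

\begin{theorem}
\label{thm:main}
Let the losses $\ell_t$ be $(B,C)$-self-bounded.
Put $M=\max\{2U^2C,B\ln K\}$ and
$\Lambda_T=\sum_{j=1}^K\sum_{t=1}^T\ell_t(f_j^\ast)$.
For all $T\ge1$ and $f\in\bigcup_i\mathbb H_i$, OKS-IX satisfies
$$
 \Reg(f)\le 8\sqrt{M\Lambda_T}+27KU^2C+B.
$$
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\begin{corollary}
\label{cor:smooth}
Under Assumption~\ref{ass:smooth}, run OKS-IX with $b_t=0$ and $B=\ell_{\max}$.
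Then Theorem~\ref{thm:main} holds with $\Lambda_T=\bar L_T$.
In particular, for all $i\in[K]$,
$$
 \Reg(f_i^\ast)\le 9\,U^{\frac23}C^{\frac13}K^{-\frac13}\bar L_T^{\frac23}
 +8\sqrt{\ell_{\max}\bar L_T\ln K}+30KU^2C+\ell_{\max}.
$$
\end{corollary}

This gives Theorem~\ref{thm:source}(i) for both values of $\nu$, without its
second term.
The remainder consists of two terms that \cite{Li2022} also discards, and the
loss of one round.
Theorem~\ref{thm:main} is stronger still, since its bound grows only as
$\sqrt{\bar L_T}$.
That rate does not require knowing $\ell_{\max}$ (Remark~\ref{rem:unknown}).

\section{Regret Bound for Lipschitz Loss Functions}

\subsection{Algorithm}

A Lipschitz loss that stays away from zero is self-bounded, so no second
algorithm is needed.
We run OKS-IX with
\begin{equation}
\label{eq:shift}
 b_t=2UG_1-\ell(0,y_t),\qquad B=3UG_1,\qquad C=G_1/U.
\end{equation}
The offset is computed from the label alone.
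The learner still evaluates only the hypothesis $f_{t,I_t}$.

\subsection{Regret Bound}

\begin{corollary}
\label{cor:lip}
Under Assumption~\ref{ass:lip}, for all $T\ge2$ and $f\in\bigcup_i\mathbb H_i$,
OKS-IX with \eqref{eq:shift} satisfies
$$
 \Reg(f)\le 56\,UG_1\sqrt{KT\ln\min\{K,T\}}.
$$
\end{corollary}

Since $\sqrt{\ln T}\le\ln^{\frac23}T$ for $T\ge3$, this gives
Theorem~\ref{thm:source}(ii), with an absolute constant and without its second
term.

\begin{remark}
Suppose that the label is hidden, and the learner sees only the gradient and the
loss of $f_{t,I_t}$, with losses in $[0,\ell_{\max}]$.
Then Theorem~\ref{thm:main} applies with $b_t=UG_1$, $B=\ell_{\max}+UG_1$ and
$C=G_1/U$.
It gives regret $O((\ell_{\max}+UG_1)\sqrt{KT\ln K})$ for $T\ge K$.
\end{remark}

The next proposition shows that IOKS could not have served in
Corollary~\ref{cor:lip}.
It is not used in any other proof, and it does not contradict the bound of
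\cite{Li2022} for fixed $K$ and $T\to\infty$.

\begin{proposition}
\label{prop:ioks}
There are instances with $T=K^4$, $U=\frac12$, $G_1=1$ and
$\ell_{\max}=\frac32$ on which IOKS, tuned as in \cite[Theorem~3]{Li2022}, has
expected regret $\Omega(K^{\frac{27}{8}}/\sqrt{\ln K})$ as $K\to\infty$.
On these instances the expression in Theorem~\ref{thm:source}(ii) is
$O(K^{\frac{11}{4}})$.
\end{proposition}

\section{Comparison With Previous Results}

The analysis of OKS++ coordinates a uniform exploration rate, an outer learning
rate and $K$ inner step sizes, and it splits the rounds into two regimes.
The analysis of IOKS uses a Tsallis regularizer with an implicitly defined
normalization.
It counts the increases of each learning rate and balances the resulting
negative term against $\max_t1/p_{t,i}$.
Our proof needs none of these steps, and it never bounds a sampling probability
from below.
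We keep one idea from \cite{Li2022}: summing the inner regret bounds over all
kernels controls the total estimated loss.

The closest earlier technique is that of Foster et al.~\cite{Foster2020} and
Luo et al.~\cite{Luo2022}.
The principle that optimistic outer estimates can cancel the inner regret is
theirs, and Luo et al.\ apply it with exponential weights.
Their recipe derives a bias from the inner regret, subtracts it from the
estimates, bounds its cost, and ensures that the corrected estimates are not too
negative.
In OKS-IX the bias already present in Exp3-IX is enough, by \eqref{eq:key}.
The estimates stay nonnegative and the outer analysis is the usual one.

The other ingredients are also known.
Implicit exploration is due to Koc\'ak et al.~\cite{Kocak2014}.
IOKS uses a similar denominator for small probabilities, in order to keep its
update solvable.
Appendix~\ref{app:outer} is the pathwise computation of Neu~\cite{Neu2015}, with
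the standard treatment of decreasing rates \cite{Bubeck2012}.
Appendix~\ref{app:inner} inserts \eqref{eq:key} into Zinkevich's analysis
\cite{Zinkevich2003}, using self-boundedness as in \cite{Srebro2010}.
Making the rate inversely proportional to an accumulated cost is the idea of
AdaHedge~\cite{Rooij2014}.
Our contribution is the pairing of the two denominators, together with the
reduction of both parts of Theorem~\ref{thm:source} to one statement.

\section{Conclusion}

Exp3-IX over gradient descent attains, and improves, both regret bounds of Li
and Liao for online kernel selection under bandit feedback.
The proof consists of two standard potential arguments joined by
inequality~\eqref{eq:key}.
It uses only that each $\mathbb H_i$ is a closed convex set that contains $0$
and lies in a Hilbert ball of radius $U$.
It therefore applies equally to the random-feature spaces that \cite{Li2022}
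uses under a time constraint.

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

It suffices to treat $f=f_i^\ast$ for an arbitrary $i\in[K]$.
Put $s=s_{T+1}$ and
$$
 \tilde L_j=\sum_{t=1}^T\frac{\ell_t(f_j^\ast)}{p_{t,j}}\,\mathbb I_{I_t=j},
 \qquad\text{so that}\qquad
 \E[\tilde L_j]=\sum_{t=1}^T\ell_t(f_j^\ast).
$$
The offsets cancel in the regret, so $\Reg(f_i^\ast)$ is the expectation of
$$
 \sum_{t=1}^Tc_t-\tilde L_i
 =\underbrace{\sum_{t=1}^Tc_t-Z_{T,i}}_{\Xi_1}
 +\underbrace{Z_{T,i}-\tilde L_i}_{\Xi_2}.
$$
For every sequence of draws we bound both terms by multiples of $s$, and then we
bound $s$.
Since $z_t\ge0$, the sequence $s_t$ is nondecreasing, and $\gamma_t$ and
$\eta_t$ are nonincreasing.
From $c_t\le B$, $B\ln K\le M$ and $s_1=B/2$ we get
\begin{equation}
\label{eq:range}
 \eta_tc_t\le\gamma_t\qquad\text{and}\qquad \gamma_tz_t\le c_t/2\le s_t.
\end{equation}
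Within round $t$ we abbreviate $p_{t,I_t}$ to $p$.

\subsection{Analyzing $\Xi_1$}
\label{app:outer}

Let $\Phi_t(\eta)=-\frac1\eta\ln\big(\frac1K\sum_{j}e^{-\eta Z_{t,j}}\big)$.
Then $e^{-\Phi_t(\eta)}$ is the power mean of order $\eta$ of the numbers
$e^{-Z_{t,j}}$.
Power means are nondecreasing in their order, so
$\Phi_t(\eta_{t+1})\ge\Phi_t(\eta_t)$.
Only coordinate $I_t$ changes in round $t$, and therefore
\begin{align*}
 \Phi_t(\eta_{t+1})-\Phi_{t-1}(\eta_t)
 &\ge-\frac1{\eta_t}\ln\big(1-p(1-e^{-\eta_tz_t})\big)\\
 &\ge pz_t-\frac{\eta_t}{2}\,pz_t^2
 \;\ge\; c_t-\frac52\gamma_tz_t.
\end{align*}
The second inequality uses $-\ln(1-x)\ge x$ for $x<1$, and
$1-e^{-x}\ge x-x^2/2$ for $x\ge0$.
The third uses $pz_t=c_t-2\gamma_tz_t$ and
$\eta_tpz_t\le\eta_tc_t\le\gamma_t$.
Now sum over $t$.
We have $\Phi_0=0$ and $\sum_t\gamma_tz_t=s-s_1$.
Keeping only the term $j=i$ in $\Phi_T$ gives
$\Phi_T(\eta_{T+1})\le Z_{T,i}+(\ln K)/\eta_{T+1}=Z_{T,i}+s$.
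Hence
\begin{equation}
\label{eq:outer}
 \Xi_1\le s+\frac52(s-s_1).
\end{equation}

\subsection{Analyzing $\Xi_2$}
\label{app:inner}

Let $d_t=\|f_{t,i}-f_i^\ast\|_{\mathcal H_i}^2\le4U^2$, and suppose that $I_t=i$.
The projection does not increase the distance to $f_i^\ast$.
Convexity gives
$\langle\nabla\ell_t(f_{t,i}),f_{t,i}-f_i^\ast\rangle\ge c_t-\ell_t(f_i^\ast)$,
and self-boundedness gives
$\|\nabla\ell_t(f_{t,i})\|_{\mathcal H_i}^2\le Cc_t$.
Expanding the square, we obtain
$$
 d_{t+1}\le d_t-\frac{2\gamma_t}{C}\cdot\frac{c_t-\ell_t(f_i^\ast)}{p+\gamma_t}
 +\frac{\gamma_t^2}{C}\cdot\frac{c_t}{(p+\gamma_t)^2}.
$$
Multiply by $a_t=C/(2\gamma_t)$, and use \eqref{eq:key} and
$\ell_t(f_i^\ast)\ge0$:
$$
 a_t(d_t-d_{t+1})
 \ge c_t\left(\frac1{p+\gamma_t}-\frac{\gamma_t}{2(p+\gamma_t)^2}\right)
 -\frac{\ell_t(f_i^\ast)}{p+\gamma_t}
 \ge z_t-\frac{\ell_t(f_i^\ast)}{p}.
$$
If $I_t\ne i$, then $d_{t+1}=d_t$ and round $t$ contributes nothing to $\Xi_2$.
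The weights $a_t=Cs_t/(2M)$ are nondecreasing.
With $a_0=0$, summation by parts gives
\begin{equation}
\label{eq:inner}
 \Xi_2\le\sum_{t=1}^Ta_t(d_t-d_{t+1})\le\sum_{t=1}^T(a_t-a_{t-1})d_t
 \le4U^2a_T\le\frac{2U^2C}{M}\,s.
\end{equation}

\subsection{Combining $\Xi_1$ with $\Xi_2$}

Since $2U^2C\le M$, adding \eqref{eq:outer} and \eqref{eq:inner} gives
$\Xi_1+\Xi_2\le\frac92s-\frac54B$.
By \eqref{eq:range},
$$
 s_{t+1}^2-s_t^2=(2s_t+\gamma_tz_t)\gamma_tz_t\le3s_t\gamma_tz_t=3Mz_t.
$$
Sum over $t$, note that $\sum_tz_t=\sum_jZ_{T,j}$, and apply \eqref{eq:inner} to
every kernel $j$:
$$
 s^2\le\frac{B^2}{4}+3M\sum_{j=1}^K\tilde L_j+6KU^2C\,s.
$$
For $u,v\ge0$, the inequality $s^2\le u+vs$ implies $s\le\sqrt u+v$.
Jensen's inequality and $\E[\sum_j\tilde L_j]=\Lambda_T$ then give
$\E[s]\le\frac B2+\sqrt{3M\Lambda_T}+6KU^2C$.
Therefore
$$
 \Reg(f_i^\ast)\le\frac92\,\E[s]-\frac54B\le8\sqrt{M\Lambda_T}+27KU^2C+B,
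$$
which is the claim. \qed

\begin{remark}
\label{rem:unknown}
The bound $c_t\le B$ was used only in \eqref{eq:range}.
Suppose that the algorithm computes $M$ and $s_1$ from an arbitrary guess
$B'>0$, and let $r=\max\{1,B/B'\}$.
Then $\eta_tc_t\le r\gamma_t$ and $\gamma_tz_t\le rs_t$, so the constants
$\frac52$ and $3$ above become $2+\frac r2$ and $2+r$.
The regret is then at most
$(4+\frac r2)\big(\sqrt{(2+r)M\Lambda_T}+2(2+r)KU^2C+\frac{B'}{2}\big)$.
\end{remark}

\section{Proof of Corollary \ref{cor:smooth}}

Assumption~\ref{ass:smooth} forces $\ell\ge0$.
Since $\kappa_i(\x,\x)\le1$, for either value of $\nu$ we have
$\|\nabla\ell_t(f)\|_{\mathcal H_i}^2\le|\ell'(f(\x_t),y_t)|^2\le C\ell_t(f)$.
Thus the losses are $(\ell_{\max},C)$-self-bounded, and $\Lambda_T=\bar L_T$.
Let $X=U^{\frac23}C^{\frac13}K^{-\frac13}\bar L_T^{\frac23}$.
By the AM--GM inequality,
$$
 8\sqrt{2U^2C\bar L_T}=8\sqrt2\,X^{\frac34}(KU^2C)^{\frac14}\le9X+3KU^2C.
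$$
Now use $\sqrt M\le\sqrt{2U^2C}+\sqrt{\ell_{\max}\ln K}$ in
Theorem~\ref{thm:main}. \qed

\section{Proof of Corollary \ref{cor:lip}}

Convexity and Assumption~\ref{ass:lip} give
$|\ell(f(\x_t),y_t)-\ell(0,y_t)|\le UG_1$ for $f\in\mathbb H_i$.
With \eqref{eq:shift} we therefore have $UG_1\le\ell_t(f)\le3UG_1=B$ and
$\|\nabla\ell_t(f)\|_{\mathcal H_i}^2\le G_1^2\le C\ell_t(f)$.
Here $M=3UG_1\ln K$, because $3\ln2>2$.
Comparing each $f_j^\ast$ with $0$ gives $\Lambda_T\le2UG_1KT$.
If $K\le T$, Theorem~\ref{thm:main} yields
$$
 \Reg(f)\le UG_1\big(8\sqrt{6KT\ln K}+27K+3\big)\le56\,UG_1\sqrt{KT\ln K},
$$
where we used $27K+3\le30\sqrt{KT}$ and $8\sqrt6+30/\sqrt{\ln2}<56$.
If $K>T$, then each round contributes at most $2UG_1$ to the regret.
Hence $\Reg(f)\le2UG_1T\le56\,UG_1\sqrt{KT\ln T}$. \qed

\section{Proof of Proposition \ref{prop:ioks}}

Take the constant kernels $\kappa_j\equiv j^{-2}$, the labels $y_t=1$ and the
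absolute loss.
Then $\mathbb H_j$ consists of the constants of absolute value at most $1/(2j)$.
The smallest possible loss is $\frac12$, attained in $\mathbb H_1$, and every
kernel $j\ge2$ loses at least $\frac34$.
The regret is thus at least $N/4$, where $N$ is the expected number of rounds
with $I_t\ne1$.
We let $K$ be large.

We recall the outer level of IOKS.
It starts from the uniform distribution $\mathbf q_1$, samples from
$p_{t,i}=(1-T^{-\frac34})q_{t,i}+T^{-\frac34}/K$, and updates
\begin{equation}
\label{eq:ioks}
 q_{t+1,i}^{-7/8}=q_{t,i}^{-7/8}+\eta_{t,i}(\tilde c_{t,i}-\mu_t),
\end{equation}
where $\mu_t\ge0$ normalizes $\mathbf q_{t+1}$.
The estimate $\tilde c_{t,i}$ vanishes for $i\ne I_t$.
For $i=I_t$ its numerator is the loss divided by $\ell_{\max}$, here a number in
$[\frac13,1]$.
Its denominator is $p_{t,i}$ if $p_{t,i}\ge\max_j\eta_{t,j}$, and
$p_{t,i}+\max_j\eta_{t,j}$ otherwise.
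In both cases $\eta_{t,i}\tilde c_{t,i}\le\mathbb I_{I_t=i}$.

Each rate starts at $\eta=\frac92K^{\frac38}/\sqrt{T\ln T}$.
It is multiplied by $e^{2/(3\ln T)}$ whenever $1/p_{t,i}$ exceeds a threshold,
which is then reset to $2/p_{t,i}$.
Since $p_{t,i}\ge1/T$, this happens at most $\log_2(2T)$ times.
Hence $\eta\le\eta_{t,i}\le3\eta$.
Summing \eqref{eq:ioks} over $t$ and over $i\ge2$ now gives
\begin{equation}
\label{eq:mu}
 (K-1)\,\eta\,\E\left[\sum_{t=1}^T\mu_t\right]\le K^{\frac{15}{8}}+N.
\end{equation}

Call round $t$ good if $I_t=1$ and $p_{t,1}\ge\frac12$.
Given the past, a round fails to be good with probability at most
$2(1-p_{t,1})$.
The expected number of good rounds is therefore at least $T-2N$.
In a good round $q_{t,1}\ge\frac12$ and $\tilde c_{t,1}\in[\frac13,2]$.
Then $q_{t+1,1}^{-7/8}\le2^{7/8}+6\eta$, so $q_{t+1,1}\ge\frac13$.
Convexity of $x\mapsto x^{-8/7}$ and \eqref{eq:ioks} give
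$$
 q_{t,i}-q_{t+1,i}\ge\frac87\,q_{t+1,i}^{15/8}\,\eta_{t,i}(\tilde c_{t,i}-\mu_t).
$$
The left sides sum to zero over $i$.
In a good round this implies
$\mu_t\ge\frac13q_{t+1,1}^{15/8}\tilde c_{t,1}\ge\frac1{81}$.
By \eqref{eq:mu},
$$
 \frac{(K-1)\eta}{81}\,(T-2N)\le K^{\frac{15}{8}}+N.
$$
Finally, $K\eta\to0$ and $K\eta T=\frac94K^{\frac{27}{8}}/\sqrt{\ln K}$.
Hence $N=\Omega(K^{\frac{27}{8}}/\sqrt{\ln K})$. \qed

\end{document}
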